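\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\Large\bfseries The Price of Predictable Drift:\\
Minimax Tracking in Regression with Integrated Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a drifting coefficient vector can be tracked in a linear
regression on $d\ge2$ regressors that are integrated of known order $H+1/2$, $H>0$.
Innovations and errors are martingale differences with bounded conditional moments,
the innovations are nondegenerate, and the coefficient is H\"older continuous of
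known order $\beta$ in fourth mean. We find the pointwise minimax rate for
deterministic drift (unless $\beta=H-1/2$) and for predictable drift, which may react
to past observations (unless $\beta=H\in\mathbb{N}$). For every $\beta>H-1/2$,
predictable drift is harder to track by a power of the sample size. For a
cointegrating regression on random walks with Lipschitz coefficients, the rates are
$n^{-4/9}$ and $n^{-2/5}$, while local constant kernel least squares cannot improve
on $n^{-1/3}$. In the same model with $\beta\le1/2$, deterministic drift can be
tracked at a polynomial rate and predictable drift is not identifiable. The optimal
rates are attained by an online instrumental variable method with two time scales.
\end{abstract}

{\bf Keywords:} integrated regressors; minimax rate; online tracking;
predictable drifting parameter; time-varying cointegration.

\tableofcontents

\section{Introduction}

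A regression fitted to a stream of data is rarely valid for long, and its
coefficients have to be followed as they move. The theory of such tracking rests on
persistence of excitation: over every short stretch of time the data must carry
information on all directions of the parameter \cite{BMP,Guo}. In that situation a
deterministic parameter of smoothness $\beta$, observed $n$ times, can typically be
tracked at the nonparametric rate $n^{-\beta/(2\beta+1)}$; see \cite{MPR} for stable
autoregressions.

Belitser and Serra \cite{BS} allowed the parameter to be \emph{predictable}, that is,
to be an unknown function of the past observations. This is natural when the
parameter describes agents or devices that see the same data as the statistician.
Under a uniform excitation condition on the gain of their algorithm, and a H\"older
condition in the mean with $\beta\le1$, they recovered the classical rate up to a
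logarithm. In their setting, predictability therefore costs essentially nothing.
We ask whether this is a general principle. We show that it is not, and compute
the cost.

We consider the regression $Y_k=x_k^\top\theta_k+\sigma\xi_k$ with at least two
integrated regressors, for example random walks. The direction of $x_k$ then turns
slowly, and excitation over short windows is weak. This is the time-varying
cointegration model of Park and Hahn \cite{PH}. Phillips, Li and Gao \cite{PLG}
discovered that its kernel-weighted design matrix is asymptotically singular. With
bandwidth $h$, they obtained limit distributions with normalization $n\sqrt h$ along
the current regressor and $nh$ across it; see \cite{LPG} for more general regressors.
To our knowledge, the optimal rate in this model was unknown even for deterministic
coefficients.

We find the minimax rates for both kinds of drift. They cover all orders of
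integration above $1/2$ and all $\beta>0$, apart from two critical cases. For random
walk regressors, errors of unit order and Lipschitz coefficients, the picture is as
follows.
\begin{center}
\begin{tabular}{ll}
local constant kernel least squares, linear drift & no better than $n^{-1/3}$\\
minimax rate, predictable drift & $n^{-2/5}$\\
minimax rate, deterministic drift & $n^{-4/9}$
\end{tabular}
\end{center}
Here the gap is present when every path of the drift lies in the same Lipschitz ball.
The predictable rate is unchanged if the drift reacts with a delay of up to $n^{1/5}$
steps, and the gap closes only at delays of order $n^{1/3}$. A polynomial gap also
remains when the regressors are rescaled to have bounded moments.

The reason can be described briefly. The component of $\theta_k$ orthogonal to $x_k$
is visible only through small fluctuations of the regressor. Those fluctuations must
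be separated from the drift in the direction of $x_k$, which has a much larger effect
on $Y_k$. A deterministic drift in that direction acts as extra noise and can be
averaged out. A predictable drift can follow the fluctuations and cancel their effect.

Our algorithm differences the data on a short time scale, correlates the result with
recent innovations of the regressor, and fits a local polynomial on a longer scale.
Its ingredients have precedents in band spectrum regression \cite{Engle},
differencing estimators \cite{Yatchew} and local projections \cite{Jorda}. The lower
bounds use the two-point method \cite{Tsybakov}, the prior familiar from the van Trees
inequality \cite{GL}, and interpolating wavelets \cite{DD,Donoho}.

Section~\ref{sec:prelim} introduces the model and the assumptions, and
Section~\ref{sec:main} states the minimax rates. The algorithm and its non-asymptotic
error bound are in Section~\ref{sec:gain}. The lower bounds are proved in
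Section~\ref{sec:lower}. Section~\ref{sec:appl} treats examples, and
Section~\ref{sec:lemmas} proves the two lemmas.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and
$\|\cdot\|_p=(\EE|\cdot|^p)^{1/p}$. Fix $d\ge2$, $H>0$, $\beta>0$, and put
\[
\ell=\lceil\beta\rceil-1,\qquad \nu=\beta-\ell\in(0,1],\qquad m=\lfloor H\rfloor+1.
\]
Let $S$ be the backward shift, $(Sf)_k=f_{k-1}$. Set $\Delta_h=I-S^h$,
$\Delta=\Delta_1$ and $B_t=t^{-1}(I+S+\dots+S^{t-1})$. Then
\begin{gather}
\Delta_t=tB_t\Delta,\qquad B_{2t}=\tfrac12B_t(I+S^t),\label{eq:box}\\
\Delta_h^r(fg)_k=\sum_{j=0}^r\binom rj(\Delta_h^jf)_{k-(r-j)h}\,(\Delta_h^{r-j}g)_k .
\label{eq:leibniz}
\end{gather}
A polynomial in $S$ is a \emph{filter of length $t$} if its degree is $O(t)$ and the
sum of the absolute values of its coefficients is $O(1)$.

Let $\sum_{j\ge0}\psi_jz^j=(1-z)^{-H-1/2}$, so that $\psi_0=1$ and
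$0<\psi_j\asymp(j+1)^{H-1/2}$. The model is
\begin{equation}\label{eq:model}
Y_k=x_k^\top\theta_k+\sigma\xi_k,\qquad
x_k=n^{-H}\sum_{j=1}^{k-1}\psi_{k-1-j}\,\eta_j\in\mathbb{R}^d,\qquad k=1,\dots,n,
\end{equation}
with $x_k=0$ for $k\le1$. The factor $n^{-H}$ makes the regressors of order one. The
noise level $\sigma\in(0,1]$ may depend on $n$. The choice $\sigma=n^{-H}$ is
equivalent to the usual regression on unnormalized integrated regressors, and $H=1/2$
gives random walks.

At time $k$ we observe $Y_k$ and $x_{k+1}$. Since $H$ is known, we also know
$\eta_k$. Let $\F_k$ be the $\sigma$-algebra generated by the observations up to time
$k$; it is trivial for $k\le0$. We impose two assumptions, with fixed constants
$\lambda,\Lambda,L>0$.
\begin{itemize}
\item[(A1)] The pairs $(\eta_k,\xi_k)$ are martingale differences with respect to
$(\F_k)$, and
\[
\EE[\eta_k\eta_k^\top|\F_{k-1}]\ge\lambda I,\qquad
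\EE[|\eta_k|^4|\F_{k-1}]\le\Lambda,\qquad \EE[\xi_k^2|\F_{k-1}]\le\Lambda .
\]
\item[(A2)] $\|\Delta_h\Delta^\ell\theta_k\|_4\le Ln^{-\beta}h^\nu$ whenever $h\ge1$
and $h+\ell<k\le n$.
\end{itemize}
Let $\Theta_\tau$ be the class of drifts that satisfy (A2) and for which $\theta_k$ is
$\F_{k-\tau}$-measurable. Thus $\Theta_1$ consists of the predictable drifts and
$\Theta_\infty$ of the deterministic ones. Let $\Theta_1^{\rm as}\subset\Theta_1$
consist of the drifts for which (A2) holds almost surely, with $|\cdot|$ in place of
$\|\cdot\|_4$.

\begin{remark}
Assumption (A1) allows conditional heteroskedasticity and arbitrary dependence between
$\xi_k$ and $\eta_k$, so the regressors may be endogenous. Assumption (A2) holds if
$\theta_k=f(k/n)$ for $f$ in the usual H\"older ball. For $\beta\le1$ it is the
moment condition of \cite[Section 5.3]{BS} with exponent four.
\end{remark}

The target is $\theta_T$, where $\kappa n\le T\le n$ for a fixed $\kappa\in(0,1]$.
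Constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, may depend on
$d,H,\beta,L,\lambda,\Lambda,\kappa$, but not on $n,\sigma,\tau,T$. The
\emph{Gaussian model} is \eqref{eq:model} with independent standard normal vectors
$(\eta_k,\xi_k)$.

We call $\rho$ an \emph{upper bound} for a class of drifts if some $\F_T$-measurable
estimator has the following property. For each $\alpha>0$ there is $C_\alpha$ such
that, for all large $n$,
\[
\PP(|\hat\theta_T-\theta_T|>C_\alpha\rho)\le\alpha
\]
uniformly over the class and over all models satisfying (A1). The estimator may depend
on $H,\beta,\sigma,\tau$. We call $\rho$ a \emph{lower bound} if there is $c>0$ such
that, in the Gaussian model and for all large $n$, every estimator based on all $n$
observations satisfies
\[
\PP(|\hat\theta_T-\theta_T|\ge c\rho)\ge1/3
\]
for some drift in the class. If both hold, $\rho$ is the \emph{minimax rate}.

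We need two lemmas, whose proofs are postponed to Section~\ref{sec:lemmas}. The first
describes the regularity of the regressors.

\begin{lemma}\label{lem:x}
Under (A1), the following bounds hold for $k\le Cn$ and $h\ge1$, the innovations being
continued beyond time $n$ if necessary.
\begin{itemize}
\item[(a)] $\|x_k\|_4\le C$ and $\|\Delta_hx_k\|_4\le C(h/n)^{\min(H,1)/2}$.
\item[(b)] If $F$ is a filter of length $t$ divisible by $\Delta^m$, then
$\|(Fx)_k\|_4\le C(t/n)^H$.
\item[(c)] If $\beta>H$ and $W=B_s^{\ell+1}F$, where $F$ is a filter of length $s$,
then $\|(\Delta_h\Delta^\ell Wx)_k\|_4\le C(s/n)^Hs^{-\beta}h^\nu$.
\item[(d)] If $\beta\le H$, then $\|\Delta_h\Delta^\ell x_k\|_4\le Cn^{-\beta}h^\nu$,
with an additional factor $\sqrt{\log n}$ when $\beta=H\in\mathbb{N}$.
\end{itemize}
\end{lemma}

For an integer $K\ge1$, call a sequence $(f_k)_{k\le n}$ in a normed space
\emph{$(K,A)$-regular} if $\|f_k\|\le A$ and
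$\|\Delta_h\Delta^\ell f_k\|\le AK^{-\beta}h^\nu$ for all $k\le n$ and $h\ge1$. For
example, if a function $U$ and its first $\ell+1$ derivatives are bounded by $A$, then
$U(k/K')$ is $(K,2A)$-regular for every $K\le K'$.

\begin{lemma}\label{lem:prod}
If a real sequence $u$ is $(K,A')$-regular and $f$ is $(K,A)$-regular, then $uf$ is
$(K,CAA')$-regular.
\end{lemma}

\section{Main results}\label{sec:main}

Put $\delta=\sigma^2/n$. Define an exponent, a time scale and a rate by
\[
a=\frac{\beta(2\beta+1-2H)}{(2\beta+1)^2},\qquad
t_D=n(\delta+n^{-2\beta-1})^{1/(2\beta+1)},\qquad
\rho_D=(\delta+n^{-2\beta-1})^a .
\]
For $\beta>H$, define also
\[
b=\frac{\beta(\beta-H)}{2\beta^2+\beta-H},\qquad
t_P=n\delta^{b/(\beta-H)},\qquad \rho_P=\delta^b+n^{H-\beta}.
\]
Note that $\max(1,t_P)<t_D\le n(2/n)^{1/(2\beta+1)}$.

\begin{theorem}[Deterministic drift]\label{thm:det}
If $\beta>H-1/2$, the minimax rate for $\Theta_\infty$ is $\rho_D$. If $\beta<H-1/2$,
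then $1$ is a lower bound, so uniformly consistent tracking is impossible.
\end{theorem}

\begin{theorem}[Predictable drift]\label{thm:pred}\mbox{}
\begin{itemize}
\item[(i)] If $\beta>H$, the minimax rate for $\Theta_1$ is $\rho_P$.
\item[(ii)] If $\beta<H$ or $\beta=H\notin\mathbb{N}$, then $1$ is a lower bound for
$\Theta_1$. If $\beta=H\in\mathbb{N}$, then $(\log n)^{-1/2}$ is a lower bound.
\item[(iii)] If $\beta>H$ and $t_P\ge1$, the minimax rate for $\Theta_1^{\rm as}$ is
also $\rho_P$. In the other cases, the lower bounds in (i) and (ii) hold for
$\Theta_1^{\rm as}$ after division by $\sqrt{\log n}$.
\end{itemize}
\end{theorem}

The third theorem shows how quickly the drift must react in order to do harm.

\begin{theorem}[Delayed reaction]\label{thm:delay}
If $\beta>H$, the minimax rate for $\Theta_\tau$ is
\[
\begin{cases}
\rho_P, & \tau\le\max(1,t_P),\\[2pt]
\big(\delta(n/\tau)^{2H}\big)^{\beta/(2\beta+1)}, & \max(1,t_P)<\tau<t_D,\\[2pt]
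\rho_D, & \tau\ge t_D .
\end{cases}
\]
\end{theorem}

\begin{remark}
For $\beta>H$, direct calculation gives
\[
a-b=\frac{2\beta H^2}{(2\beta+1)^2(2\beta^2+\beta-H)}>0,\qquad
(2\beta+1)a-(\beta-H)=\frac{H}{2\beta+1}>0 .
\]
Together with Theorem~\ref{thm:pred}(ii) and (iii), this shows that predictability
costs a power of $n$ for every $\beta>H-1/2$ and every $\sigma\in(0,1]$, under either
form of the H\"older condition. As $H\downarrow0$, both $a$ and $b$ tend to the
classical exponent $\beta/(2\beta+1)$.
\end{remark}

\begin{remark}
The smoothness threshold for consistent tracking is $H-1/2$ for $\Theta_\infty$ and
$H$ for $\Theta_1$. We do not determine the rate for $\Theta_\infty$ at $\beta=H-1/2$,
the rate for $\Theta_1$ at $\beta=H\in\mathbb{N}$, or the exact logarithmic factor in
the last part of Theorem~\ref{thm:pred}(iii).
\end{remark}

\section{Construction of the gain and the tracking algorithm}\label{sec:gain}

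Choose a short scale $t\in\mathbb{N}$ and a window $N=2tJ$ with $J\in\mathbb{N}$. Let
$k_i=T-2t(J-i)$, and split each period $(k_{i-1},k_i]$ into the halves
\[
G_i=(k_{i-1},k_i-t],\qquad I_i=(k_i-t,k_i].
\]
Innovations are read on the first half and responses on the second. With $r=\ell+m$,
put
\[
V_i=t^{-1/2}\sum_{j\in G_i}\eta_j,\qquad
D_if=t^{-1}\sum_{k\in I_i}\Delta_{2t}^rf_k .
\]
The quantity $D_if$ involves $f$ only on $I_{i-r},\dots,I_i$, and these sets are
disjoint from $G_i$. This is why endogeneity causes no bias.

Our gain at a point $\vartheta\in\mathbb{R}^d$ is $V_i(D_iY-\vartheta^\top D_ix)$. For
a constant parameter $\theta$, its conditional mean given $\F_{k_{i-1}}$ is
$-M_i(\vartheta-\theta)$, with the positive definite matrix $M_i$ in \eqref{eq:M}
below. This is the form of average gain required in \cite{BS}. We set a local
polynomial version of the accumulated gain to zero. Let
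$P(k)=\big(((k-T)/N)^j\big)_{j=0}^\ell$ and
\[
\Gamma=\frac1J\sum_{i=1}^J(P(k_i)\otimes V_i)\,\big(D_i(P\otimes x)\big)^\top,\qquad
\hat\gamma=\Gamma^{-1}\frac1J\sum_{i=1}^J(P(k_i)\otimes V_i)\,D_iY,
\]
with $\hat\gamma=0$ if $\Gamma$ is singular. The estimate $\hat\theta_T$ consists of
the first $d$ coordinates of $\hat\gamma$. It uses no data from after time $T$.

\begin{theorem}\label{thm:upper}
Assume (A1). For each $\alpha>0$ there is $C_\alpha$ such that, if $J\ge C_\alpha$ and
$2N\le T$, then with probability at least $1-\alpha$,
\begin{equation}\label{eq:upper}
|\hat\theta_T-\theta_T|\le C_\alpha\Big\{\Big(\frac Nn\Big)^\beta
+\frac{\sigma}{\sqrt N}\Big(\frac tn\Big)^{-H}
+\omega\Big(\frac tn\Big)^{\beta-H}\Big\}.
\end{equation}
Here $\omega=1$ for $\theta\in\Theta_1$, and one may take $\omega=(t/N)^{1/2}$ for
$\theta\in\Theta_\tau$ with $\tau\ge2t$.
\end{theorem}

\begin{proof}
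Write $\G_i=\F_{k_i}$, $q=(t/n)^H$ and $\eps=(N/n)^\beta$. For large $J$, all
responses used lie in $(T-2N,T]$. By (A1) and Burkholder's inequality, $V_i$ has
conditional mean zero and bounded conditional fourth moment given $\G_{i-1}$.

We first bound $\Gamma^{-1}$. Apply \eqref{eq:leibniz} with $f=x$ and $g=P$. Terms with
$j<m$ vanish because $r-j>\ell$. For $m\le j<r$ we have
$|\Delta_{2t}^{r-j}P|\le C/J$, and on $I_i$ we have $|P-P(k_i)|\le C/J$.
Lemma~\ref{lem:x}(b) therefore gives
\begin{equation}\label{eq:design}
\|D_ix\|_4\le Cq,\qquad \|D_i(P\otimes x)-P(k_i)\otimes D_ix\|_4\le Cq/J .
\end{equation}
Up to a $\G_{i-1}$-measurable term, $D_ix$ is the average of $x$ over $I_i$. By
orthogonality of martingale differences,
\begin{equation}\label{eq:M}
M_i:=\EE[V_i(D_ix)^\top|\G_{i-1}]
=\frac{1}{n^Ht^{3/2}}\sum_{j\in G_i}\sum_{k\in I_i}
\psi_{k-1-j}\EE[\eta_j\eta_j^\top|\G_{i-1}]\ge cqI,
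\end{equation}
since the double sum of the $\psi_{k-1-j}$ is of order $t^{H+3/2}$. As $J\to\infty$,
the matrix $J^{-1}\sum_iP(k_i)P(k_i)^\top$ tends to the Gram matrix of the monomials on
$[-1,0]$. Hence, for large $J$,
\[
\bar\Gamma:=J^{-1}\sum_iP(k_i)P(k_i)^\top\otimes M_i\ge cqI .
\]
The matrices $V_i(D_ix)^\top-M_i$ are martingale differences with $L_2$ norm at most
$Cq$. With \eqref{eq:design} this yields $\|\Gamma-\bar\Gamma\|_2\le CqJ^{-1/2}$. So
\begin{equation}\label{eq:inverse}
\PP(\Gamma\text{ is invertible and }|\Gamma^{-1}|\le C/q)\ge1-C/J .
\end{equation}

Next let $p$ be the vector polynomial of degree at most $\ell$ that agrees with
$\theta$ at the first $\ell+1$ points of $(T-2N,T]$, and put $v=\theta-p$. Each
$\Delta^\ell v_k$ is an increment of $\Delta^\ell\theta$. Summing (A2) $\ell$ times
gives the first of the following bounds, and \eqref{eq:box} gives the second:
\[
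\|v_k\|_4\le C\eps,\qquad \|\Delta_{2t}^{\ell+1}v_k\|_4\le C(t/n)^\beta .
\]
Write $x_k^\top p_k=(P(k)\otimes x_k)^\top\gamma$, so that the first $d$ coordinates of
$\gamma$ are $p_T$. With $R_i=D_i(x^\top v)$, we have for invertible $\Gamma$
\begin{equation}\label{eq:error}
\Gamma(\hat\gamma-\gamma)=\frac1J\sum_{i=1}^J(P(k_i)\otimes V_i)(\sigma D_i\xi+R_i).
\end{equation}

The vectors $V_iD_i\xi$ are martingale differences with respect to $(\G_i)$. For the
errors in $I_i$ this follows by conditioning on $\F_{k_i-t}$, and the earlier errors
are $\G_{i-1}$-measurable. The same conditioning gives $\|V_iD_i\xi\|_2^2\le C/t$.
The noise part of \eqref{eq:error} thus has $L_2$ norm at most $C\sigma N^{-1/2}$.

In the expansion \eqref{eq:leibniz} of $R_i$, each term contains at least $m$
differences of $x$ or at least $\ell+1$ differences of $v$. By Lemma~\ref{lem:x} and
the Cauchy--Schwarz inequality,
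\begin{equation}\label{eq:R}
\|R_i\|_2\le C\{q\eps+(t/n)^\beta\}.
\end{equation}
The $L_1$ norm of the drift part of \eqref{eq:error} is bounded by the same expression.

If $\tau\ge2t$, then $v_k$ is $\G_{i-1}$-measurable for $k\le k_i$. Put
$\bar R_i=\EE[R_i|\G_{i-1}]$. Then
\[
R_i-\bar R_i=t^{-1}\sum_{k\in I_i}(x_k-\EE[x_k|\G_{i-1}])^\top v_k .
\]
This has $L_2$ norm at most $Cq\eps$, because $\sum_{j<2t}\psi_j^2\le Ct^{2H}$. The
vectors $V_i\bar R_i$ are martingale differences, and
$\|V_i\bar R_i\|_2\le C\|R_i\|_2$. The bound for the drift part therefore improves to
$C\{q\eps+J^{-1/2}(t/n)^\beta\}$.

Finally, $|\hat\theta_T-\theta_T|\le|\hat\gamma-\gamma|+|v_T|$. The theorem follows
from \eqref{eq:inverse} and Markov's inequality.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:det}--\ref{thm:delay}]
Keep the notation $\eps=(N/n)^\beta$ and define
\[
\I(t,N)=\delta^{-1}(N/n)^{2\beta+1}(t/n)^{2H}.
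\]
The second term in \eqref{eq:upper} equals $\eps\,\I(t,N)^{-1/2}$. We use three choices
of the scales.
\begin{itemize}
\item[(D)] For $\beta>H-1/2$ and $\tau\ge t_D$, take $t=\max(1,\lfloor t_D/2\rfloor)$
and $(N/n)^{2\beta+1}\asymp(t/n)^{2\beta+1-2H}$. Then $2t\le\tau$ and
$\eps\asymp\rho_D$, and the third term is of order $\eps$. Moreover
$\I\asymp1+n^{-2\beta-1}/\delta$, which is of order one if $t_D\ge2$.
\item[(P)] For $\beta>H$ and any $\tau$, take $t=\lceil t_P\rceil$ and
$\eps\asymp(t/n)^{\beta-H}\asymp\rho_P$. Then
$\I\asymp(t/t_P)^{(2\beta^2+\beta-H)/\beta}\ge1$, which is of order one if $t_P\ge1$.
\item[(M)] For $\beta>H$ and $\max(1,t_P)<\tau<t_D$, take $t=\lfloor\tau/2\rfloor$ and
choose $N$ so that $\I\asymp1$. Then $\eps$ is of the order of the middle rate in
Theorem~\ref{thm:delay}. Since $2\le\tau<t_D$, we have
$(\tau/n)^{2\beta+1}\le2\delta$, so the third term is at most a constant times the
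second.
\end{itemize}
In (D) and (M) we have $N/t\ge c(n/t)^{2H/(2\beta+1)}$, and in (P) we have
$N/t\asymp(n/t)^{H/\beta}$. In (M), $\eps\le C\delta^b$. Thus $N/t\to\infty$ and
$N/n\to0$ in all three cases, uniformly in $\sigma$ and $\tau$. We can round $N$ to a
multiple of $2t$ and apply Theorem~\ref{thm:upper}.
\end{proof}

\section{Least favorable setups for the drifting parameter}\label{sec:lower}

This section proves the lower bounds, so we work in the Gaussian model. Let
$\Omega y=(y_2,-y_1,0,\dots,0)^\top$, so that $y^\top\Omega y=0$. Fix a smooth function
$U$ supported in $[-1,1]$ with $U(0)=1$. For a window $N\le n$, put $u_k=U((k-T)/N)$
and $\eps=(N/n)^\beta$.

All our constructions rotate a smoothed copy of the regressor. Suppose that $s=o(n)$
and that $f$ is a function of the regressors with
\begin{equation}\label{eq:approx}
\|f_k-x_k\|_4\le C(s/n)^H,\qquad k\le n .
\end{equation}
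Let $\vartheta_k=\eps u_k\Omega f_k$. Since
$x_k^\top\Omega f_k=x_k^\top\Omega(f_k-x_k)$, Lemma~\ref{lem:x}(a) gives
\begin{equation}\label{eq:info}
\sigma^{-2}\,\EE\sum_{k=1}^n(x_k^\top\vartheta_k)^2\le C\,\I(s,N),
\end{equation}
and the left side is zero if $f=x$. The coordinates of $x_T$ are normal with variance
bounded away from zero. By \eqref{eq:approx}, for large $n$,
\begin{equation}\label{eq:sep}
\PP(|\vartheta_T|\ge c\eps)\ge0.9 .
\end{equation}
We shall also use that the total variation distance between $N(y,\sigma^2I)$ and
$N(y',\sigma^2I)$ is at most $|y-y'|/(2\sigma)$.

\subsection{Predictable and delayed drift}\label{sec:lowpred}

Let $\beta>H$. If $\tau\le\max(1,t_P)$, take $s=\lceil t_P\rceil$ and $N$ as in (P).
If $\max(1,t_P)<\tau<t_D$, take $s=\tau$ and $N$ as in (M). In both cases
\begin{equation}\label{eq:conds}
\tau\le s,\qquad \eps\le C(s/n)^{\beta-H},\qquad
\text{and either $s=1$ or }\I(s,N)\le C .
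\end{equation}
To check the middle condition in case (M), note that the two sides are of the same
order at $\tau=t_P$. As $\tau$ grows, the left side decreases and the right side
increases.

Define
\[
W=I-(I-S^{\tau-1}B_s^{\ell+1})^m,\qquad f=Wx .
\]
The filter $W$ is $S^{\tau-1}B_s^{\ell+1}$ times a filter of length $s$. In particular,
$f_k$ is $\F_{k-\tau}$-measurable. The filter $I-W$ has length $s$ and is divisible by
$\Delta^m$, so \eqref{eq:approx} holds by Lemma~\ref{lem:x}(b). If $s=1$, then $f=x$.

By \eqref{eq:conds}, $(s/n)^Hs^{-\beta}\le CN^{-\beta}$. Lemma~\ref{lem:x}(a),(c) shows
that $f$ is $(N,C)$-regular in $L_4$, and so is $uf$ by Lemma~\ref{lem:prod}. Since
$\eps N^{-\beta}=n^{-\beta}$, the drift $\theta=c_0\vartheta$ belongs to $\Theta_\tau$
for a small constant $c_0$.

The regressors have the same law under this drift and under the zero drift.
Conditioning on them and using \eqref{eq:info}, we see that the two laws of the data
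are within $Cc_0$ in total variation. Choose $c_0$ so that this is at most $0.1$. On
the event in \eqref{eq:sep}, an estimate cannot be closer than $c'\eps=cc_0\eps/2$ to
both $0$ and $\theta_T$. Hence
\begin{equation}\label{eq:two}
\PP_0(|\hat\theta_T|\ge c'\eps)+\PP_\theta(|\hat\theta_T-\theta_T|\ge c'\eps)\ge0.8 .
\end{equation}
This proves Theorem~\ref{thm:pred}(i) and the first two cases of
Theorem~\ref{thm:delay}.

For $\beta\le H$, take $f=x$ and $N=n$, and use Lemma~\ref{lem:x}(d) in place of (c).
If $\beta=H\in\mathbb{N}$, divide $c_0$ by $\sqrt{\log n}$. The two laws of the data
now coincide, and \eqref{eq:two} proves Theorem~\ref{thm:pred}(ii).

\subsection{Predictable drift with H\"older paths}

We prove Theorem~\ref{thm:pred}(iii). Changing $\theta$ on an event of probability at
most $0.1$ leaves \eqref{eq:two} valid with $0.7$ on the right, which is enough.

For the second assertion, divide the drift of Section~\ref{sec:lowpred}, with $\tau=1$,
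by $\sqrt{\log n}$. Each increment in (A2) is then a centered Gaussian vector with
$L_4$ norm at most $Cc_0(\log n)^{-1/2}n^{-\beta}h^\nu$. For small $c_0$, a union bound
shows that the fewer than $n^2$ pathwise inequalities hold together with probability at
least $1-1/n$. At the first $k$ at which one fails, redefine the drift by
$\Delta^\ell\theta_j=\Delta^\ell\theta_{k-1}$ for all $j\ge k$. The modified drift is
predictable and belongs to $\Theta_1^{\rm as}$.

For the first assertion, let $\beta>H$ and $t_P\ge1$. Take powers of two $s\asymp t_P$
and $N$ of the order given in (P), so that $\I(s,N)\asymp1$. Let $t$ range over
$s,2s,4s,\dots,N$, and put $K_t=B_t^{\ell+1}$ and $W_t=I-(I-K_t)^m$. By \eqref{eq:box},
\[
W_t-W_{2t}=K_tF_t\quad(t<N),\qquad W_N=K_NF_N,
\]
where $F_t$ is a filter of length $t$. For $t<N$, the polynomial $W_t-W_{2t}$ has a
zero of order at least $m$ at $1$, whereas $K_t(1)=1$. Hence $F_t$ is divisible by
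$\Delta^m$.

In the identity $W_sx=\sum_tK_tF_tx$, replace each $(F_tx)_k$ by its projection on the
centered ball of radius $A_t$, where
\[
A_t=(t/n)^H(t/s)^{(\beta-H)/2}\quad(t<N)
\]
and $A_N$ is a large constant. Call the resulting sequence $f'$. Let $f$ be obtained in
the same way, but without the projection at level $N$.

By Lemma~\ref{lem:x}(b) and Gaussian tails, the projection at a level $t<N$ changes
$(F_tx)_k$ by at most $C(t/n)^H\exp\{-c(t/s)^{\beta-H}\}$ in $L_4$. These bounds sum to
at most $C(s/n)^H$. Thus $f$ satisfies \eqref{eq:approx}, and \eqref{eq:two} holds for
the drift $c_0\eps u\Omega f$ whenever $c_0$ is small. Lemma~\ref{lem:x}(a) and
Dudley's entropy bound give $\EE\max_{k\le n}|x_k|\le C$. We can therefore fix $A_N$ so
that $f'=f$ with probability at least $0.9$.

It remains to check the paths of the predictable drift $\theta'=c_0\eps u\Omega f'$.
If a sequence $y$ is bounded by $A_t$, then \eqref{eq:box} gives
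$|\Delta^jK_ty|\le(2/t)^jA_t$ for $j\le\ell+1$. So $K_ty$ is $(t,CA_t)$-regular.
By Lemma~\ref{lem:prod}, on every path,
\[
h^{-\nu}|\Delta_h\Delta^\ell\theta'_k|\le Cc_0\eps\sum_tA_tt^{-\beta}
\le Cc_0\eps\{(s/n)^Hs^{-\beta}+N^{-\beta}\}\le Cc_0n^{-\beta}.
\]
Hence $\theta'\in\Theta_1^{\rm as}$ for small $c_0$. This completes the proof of
Theorem~\ref{thm:pred}.

\subsection{Deterministic drift}

A deterministic drift cannot copy the regressor. We instead choose a prior,
independent of the regressors, that hardly changes when it is shifted by $\vartheta$.

Let $\mu=2\beta+1-2H\ne0$. If $\mu>0$, let $s$ be the largest power of two not
exceeding $t_D$, and let $N$ be a power of two with
$(N/n)^{2\beta+1}\asymp(s/n)^\mu$. As in (D), $\eps\asymp\rho_D$, and either $s=1$ or
$\I(s,N)\le C$. If $\mu<0$, let $s=1$ and let $N$ be the largest power of two not
exceeding $n$. Then $\eps\asymp1$.

We use the following known fact \cite{DD,Donoho}. There is a compactly supported
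$\varphi\in C^{\ell+1}(\mathbb{R})$ with $\varphi(0)=1$, $\varphi(j)=0$ for all other
integers $j$, and
\[
\varphi(y/2)=\sum_j\varphi(j/2)\varphi(y-j),\qquad \sum_jp(j)\varphi(y-j)=p(y)
\]
for all polynomials $p$ of degree less than $m$. The autocorrelation of a Daubechies
scaling function of sufficiently high order is such a function.

Put $(Q_tx)_k=\sum_jx_{jt}\varphi(k/t-j)$, continuing the regressors beyond time $n$
with fresh innovations. Then $Q_1=I$ and $Q_tQ_{2t}=Q_{2t}$. The functional
$x\mapsto(x-Q_tx)_k$ involves only times within $Ct$ of $k$, has coefficients of
bounded absolute sum, and annihilates polynomials of degree less than $m$. Up to a
time shift, it is therefore a filter of the kind in Lemma~\ref{lem:x}(b), and
\begin{equation}\label{eq:Q}
\|(x-Q_tx)_k\|_4\le C(t/n)^H .
\end{equation}
Take $f=Q_sx$, which satisfies \eqref{eq:approx}. Telescoping over
$t=s,2s,4s,\dots,N$ gives
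\[
f_k=\sum_{t,j}y_{t,j}\,\varphi(k/t-j),\qquad y_{N,j}=x_{jN},\qquad
y_{t,j}=(x-Q_{2t}x)_{jt}\quad(t<N).
\]
From now on we retain only the indices $(t,j)$ for which $u_k\varphi(k/t-j)$ is not
identically zero. There are at most $CN/t$ of them at level $t$.

Let $w_t=(s/t)^{|\mu|/4}+(t/N)^{|\mu|/4}$, so that $\sum_tw_t\le C$ and $w_N\ge1$.
Define
\[
\theta_k(\zeta)=c_0u_k\sum_{t,j}w_t(t/n)^\beta\,\zeta_{t,j}\,\varphi(k/t-j).
\]
The coordinates of the vectors $\zeta_{t,j}\in\mathbb{R}^d$ are independent of each
other and of $(\eta,\xi)$, with density $\cos^2(\pi z/2)$ on $[-1,1]$. At each level,
$\sum_j\zeta_{t,j}\varphi(k/t-j)$ is $(t,C)$-regular. By Lemma~\ref{lem:prod}, we can
fix $c_0$ so that every realization of $\theta(\zeta)$ belongs to $\Theta_\infty$.

For a small constant $c_1$, define a shift that depends on the regressors:
\[
\chi_{t,j}=\frac{c_1\eps\,\Omega y_{t,j}}{w_t(t/n)^\beta},\qquad\text{so that}\qquad
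\theta(\zeta+\chi)=\theta(\zeta)+c_0c_1\vartheta .
\]
By Lemma~\ref{lem:x}(a) at level $N$ and \eqref{eq:Q} at the other levels,
\[
\EE|\chi|^2\le Cc_1^2\Big\{1+\sum_{t<N}(N/n)^{2\beta+1}(t/n)^{-\mu}w_t^{-2}\Big\}
\le Cc_1^2 .
\]
Indeed, the summand is at most $C(s/t)^{\mu/2}$ if $\mu>0$, and at most
$C(t/N)^{|\mu|/2}$ if $\mu<0$.

Generate the responses $Y$ with the drift $\theta(\zeta)$ and condition on all the
regressors. The square root of the density $\cos^2(\pi z/2)$, extended by zero, is
Lipschitz and compactly supported. Squared Hellinger distance is subadditive over
products. Hence the laws of $\zeta$ and $\zeta+\chi$ are within $C|\chi|$ in total
variation. Given $\zeta=z$ and given $\zeta+\chi=z$, the means of $Y_k$ differ by
$c_0c_1x_k^\top\vartheta_k$. So the conditional laws of $(\zeta,Y)$ and
$(\zeta+\chi,Y)$ are within
\[
C|\chi|+\frac{c_0c_1}{2\sigma}\Big(\sum_k(x_k^\top\vartheta_k)^2\Big)^{1/2}
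\]
in total variation. By \eqref{eq:info}, the expectation of this bound is at most $0.1$
for small $c_1$.

It follows that the events
\[
E=\{|\hat\theta_T-\theta_T(\zeta)|<c'\eps\},\qquad
E'=\{|\hat\theta_T-\theta_T(\zeta+\chi)|<c'\eps\}
\]
have probabilities within $0.1$ of each other. For small $c'$, \eqref{eq:sep} gives
$\PP(E\cap E')\le0.1$. Hence $\PP(E)\le0.6$, and for some fixed $\zeta$ the error is at
least $c'\eps$ with probability at least $0.4$. This proves Theorem~\ref{thm:det}.
Since $\Theta_\infty\subset\Theta_\tau$, it also completes the proof of
Theorem~\ref{thm:delay}.

\begin{remark}
The last two constructions locate the gap. In both, the rotated regressor is expanded
over scales, and its coefficients are compared with those that the H\"older condition
permits. A predictable drift reproduces the coefficients, so it needs each ratio to be
bounded. A deterministic drift hides them in a prior, so it needs the sum of the
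squared ratios to be bounded. There are about $N/t$ coefficients at scale $t$, which
matches the factor $(t/N)^{1/2}$ in \eqref{eq:upper}.
\end{remark}

\section{Some applications of the main results}\label{sec:appl}

\subsection{Tracking a cointegrating vector}

Let $y_k=Z_{k-1}^\top\theta_k+\xi_k$ with $Z_k=\eta_1+\dots+\eta_k$. Division by
$\sqrt n$ gives \eqref{eq:model} with $H=1/2$ and $\delta=n^{-2}$. The condition
$t_P\ge1$ becomes $\beta\ge\beta_0=(1+\sqrt5)/4$. Theorems \ref{thm:det} and
\ref{thm:pred} give the following rates.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
 & deterministic, $\Theta_\infty$ & predictable, $\Theta_1$\\ \hline
$0<\beta\le1/2$ & $n^{-2\beta^2/(2\beta+1)}$ & not identifiable\\
$1/2<\beta\le\beta_0$ & $n^{-4\beta^2/(2\beta+1)^2}$ & $n^{1/2-\beta}$\\
$\beta\ge\beta_0$ & $n^{-4\beta^2/(2\beta+1)^2}$ &
$n^{-2\beta(2\beta-1)/(4\beta^2+2\beta-1)}$
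\end{tabular}
\end{center}
Balancing the normalization $nh$ of \cite{PLG} against a bias $h^\beta$ would suggest
the rate $n^{-\beta/(\beta+1)}$. The table shows that no estimator attains it. For
$\beta<\beta_0$, the predictable rate is even slower than $n^{-\beta/(2\beta+1)}$,
although the regressors grow without bound. For Lipschitz drift,
Theorem~\ref{thm:delay} gives the rate $(n\tau)^{-1/3}$ for
$n^{1/5}\le\tau\le n^{1/3}$.

\subsection{Regressors of bounded size}

Take $\sigma=1$ and $H=1/2$, as when a Brownian input on $[0,1]$ is sampled $n$ times
and the output is measured with unit noise. The regressors have bounded moments and
$\delta=1/n$. For Lipschitz drift, the minimax rate is $n^{-2/9}$ over $\Theta_\infty$
and $n^{-1/5}$ over both $\Theta_1$ and $\Theta_1^{\rm as}$. The price of
predictability thus does not require large regressors.

\subsection{Kernel least squares}

We finally compare with the local constant kernel estimator, the type studied in
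\cite{PLG}. Let $w_1,\dots,w_n\ge0$ be nonrandom weights that sum to one and vanish for
$|k-T|>N$, where $1\le N=o(n)$. With $\bar k=\sum_kw_kk$, assume that
$\sum_kw_k(k-\bar k)^2\ge cN^2$, as holds for the usual compactly supported kernels.
Let $\tilde\theta$ minimize $\sum_kw_k(Y_k-x_k^\top\vartheta)^2$ over
$\vartheta\in\mathbb{R}^d$. Its error contains a random term caused by the drift; see
\cite{PW} for a related effect in functional coefficient models.

\begin{proposition}
In the Gaussian model with $H=1/2$, let $\theta_k=L(k-T)e_1/n$, where $e_1$ is the
first unit vector. Then $\PP(|\tilde\theta-\theta_T|\ge c\delta^{1/6})\ge1/3$ for all
large $n$.
\end{proposition}

\begin{proof}
Put $h=N/n$, $\bar x=\sum_kw_kx_k$, $\tilde x_k=x_k-\bar x$ and
$A=n^{-1}\sum_kw_k(k-\bar k)x_k$. Choose a unit vector $e\perp\bar x$ as a function of
$\bar x$, and let $z_k=e^\top x_k=e^\top\tilde x_k$. Then $\sum_kw_kz_k=0$. The normal
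equation in the direction $e$ reads
\begin{equation}\label{eq:normal}
\sum_kw_kz_k\tilde x_k^\top\tilde\theta
=L(e_1^\top\bar x)(e^\top A)+\sum_kw_kz_k\tilde x_k^\top\theta_k
+\sigma\sum_kw_kz_k\xi_k .
\end{equation}
Since $\EE\sum_kw_k|\tilde x_k|^2\le Ch$, the left side is at most
$O_P(h)|\tilde\theta|$ in absolute value, and the second term on the right is
$O_P(h^2)$.

We have $A=n^{-3/2}\sum_jg_j\eta_j$ with $g_j=\sum_{k>j}w_k(k-\bar k)\ge0$. At most
$2N$ of the $g_j$ are nonzero, and their sum is
$\sum_kw_k(k-\bar k)^2\asymp N^2$. So each coordinate of $A$ has variance at least
$ch^3$. Its covariance with the corresponding coordinate of $\bar x$ is $O(h^2)$, and
the latter has variance of order one. Given $\bar x$, the variable $e^\top A$ is
therefore normal with variance at least $ch^3-Ch^4$.

On an event of probability at least $0.9$ determined by the regressors, the two $O_P$
bounds hold with fixed constants, $|e_1^\top\bar x|\ge c$, and
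$|e^\top A|\ge ch^{3/2}$. On this event, the right side of \eqref{eq:normal} is
conditionally normal with mean of absolute value at least $ch^{3/2}$. By the
Cauchy--Schwarz inequality, its variance is
\[
\sigma^2\sum_kw_k^2z_k^2\ge c\sigma^2n^2N^{-3}(e^\top A)^2\ge c\delta .
\]
With conditional probability at least $1/2$, we thus have
$|\tilde\theta|\ge c(h^{1/2}+\delta^{1/2}/h)\ge c\delta^{1/6}$. Since $\theta_T=0$,
the claim follows.
\end{proof}

In the cointegrating regression, $\delta^{1/6}=n^{-1/3}$. Hence the rate that the
algorithm of Section~\ref{sec:gain} guarantees against all predictable Lipschitz drifts
is faster than the rate of this kernel estimator on a straight line.

\section{Proofs of the lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:x}]
For a polynomial $F$, we have $(Fx)_k=n^{-H}\sum_{j=1}^{k-1}a_{k-1-j}\eta_j$, where
$\sum_ja_jz^j=F(z)(1-z)^{-H-1/2}$. Burkholder's inequality gives, for $k\le Cn$,
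\[
\|(Fx)_k\|_4^2\le Cn^{-2H}\sum_{j<k}a_j^2\le Cn^{-2H}\sum_{j\ge0}a_j^2(1-1/n)^{2j}.
\]
Let $z=(1-1/n)e^{i\omega}$ with $|\omega|\le\pi$, and put $y=|\omega|+1/n$, so that
$y\asymp|1-z|$. If $|F(z)|\le Cg(y)$, Parseval's identity yields
\begin{equation}\label{eq:parseval}
\|(Fx)_k\|_4^2\le Cn^{-2H}\int_{1/n}^4g(y)^2y^{-2H-1}\,dy .
\end{equation}
We use the bounds $|1-z^h|\le C\min(1,hy)$ and $|B_s(z)|\le C\min(1,(sy)^{-1})$.

For (a), take $g=1$ and $g(y)=(hy)^{\min(H,1)/2}$.

For (b), $F$ has a zero of order at least $m$ at $1$, and $|F|\le C$ and
$|F^{(m)}|\le Ct^m$ on the unit disc. By Taylor's formula we can take
$g(y)=\min(1,ty)^m$. Since $0<H<m$, the integral in \eqref{eq:parseval} is at most
$Ct^{2H}$.

For (c), take $g(y)=h^\nu y^\beta\min(1,(sy)^{-1})^{\ell+1}$. Since
$0<\beta-H<\ell+1$, the integral is at most $Ch^{2\nu}s^{2H-2\beta}$.

For (d), take $g(y)=h^\nu y^\beta$. The integral is at most $Ch^{2\nu}n^{2H-2\beta}$
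if $\beta<H$, and at most $Ch^{2\nu}\log n$ if $\beta=H$. If
$\beta=H\notin\mathbb{N}$, take instead $g(y)=y^\ell\min(1,hy)$. Since now $0<\nu<1$,
the integral is at most $\int_0^\infty\min(1,hy)^2y^{-2\nu-1}dy=Ch^{2\nu}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prod}]
We claim that a $(K,A)$-regular sequence satisfies
\begin{equation}\label{eq:inter}
\|\Delta^jf_k\|\le CAK^{-j},\qquad
\|\Delta_h\Delta^jf_k\|\le CAK^{-j}(h/K)^\nu,\qquad 0\le j\le\ell .
\end{equation}
By \eqref{eq:box}, $K^{-j}\Delta_K^jf=B_K^j\Delta^jf$ is an average of $\Delta^jf$ over
lags at most $jK$. Hence
\[
\|\Delta^jf_k\|\le2^jAK^{-j}+\max_{0\le h\le jK}\|\Delta_h\Delta^jf_k\| .
\]
For $j=\ell$, the maximum is at most $CAK^{-\ell}$ by assumption. For $j<\ell$, use
$\|\Delta_h\Delta^jf_k\|\le h\sup_i\|\Delta^{j+1}f_i\|$ and downward induction. This
proves the first bound in \eqref{eq:inter}. The second is the assumption when $j=\ell$.
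When $j<\ell$, it follows from the first bound for $j$ and $j+1$, because
$\min(1,h/K)\le(h/K)^\nu$.

Now expand $\Delta^\ell(uf)$ by \eqref{eq:leibniz}, apply $\Delta_h$ to each product,
and use \eqref{eq:inter} for both $u$ and $f$. Every resulting term is at most
$CAA'K^{-\ell}(h/K)^\nu=CAA'K^{-\beta}h^\nu$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} E.~Belitser and P.~Serra. Online tracking of a predictable drifting
parameter of a time series. arXiv preprint, June 2013.

\bibitem{BMP} A.~Benveniste, M.~M\'etivier and P.~Priouret. \emph{Adaptive Algorithms
and Stochastic Approximations}. Springer, 1990.

\bibitem{DD} G.~Deslauriers and S.~Dubuc. Symmetric iterative interpolation processes.
\emph{Constr. Approx.} 5 (1989), 49--68.

\bibitem{Donoho} D.~L.~Donoho. Interpolating wavelet transforms. Technical report,
Department of Statistics, Stanford University, 1992.

\bibitem{Engle} R.~F.~Engle. Band spectrum regression. \emph{Internat. Econom. Rev.}
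15 (1974), 1--11.

\bibitem{GL} R.~D.~Gill and B.~Y.~Levit. Applications of the van Trees inequality: a
Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1 (1995), 59--79.

\bibitem{Guo} L.~Guo. Stability of recursive stochastic tracking algorithms.
\emph{SIAM J. Control Optim.} 32 (1994), 1195--1225.

\bibitem{Jorda} \`O.~Jord\`a. Estimation and inference of impulse responses by local
projections. \emph{Amer. Econom. Rev.} 95 (2005), 161--182.

\bibitem{LPG} D.~Li, P.~C.~B.~Phillips and J.~Gao. Kernel-based inference in
time-varying coefficient cointegrating regression. \emph{J. Econometrics} 215 (2020),
607--632.

\bibitem{MPR} E.~Moulines, P.~Priouret and F.~Roueff. On recursive estimation for time
varying autoregressive processes. \emph{Ann. Statist.} 33 (2005), 2610--2654.

\bibitem{PH} J.~Y.~Park and S.~B.~Hahn. Cointegrating regressions with time varying
coefficients. \emph{Econometric Theory} 15 (1999), 664--703.

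\bibitem{PLG} P.~C.~B.~Phillips, D.~Li and J.~Gao. Estimating smooth structural change
in cointegration models. \emph{J. Econometrics} 196 (2017), 180--195.

\bibitem{PW} P.~C.~B.~Phillips and Y.~Wang. When bias contributes to variance: true
limit theory in functional coefficient cointegrating regression. Cowles Foundation
Discussion Paper 2250, 2020.

\bibitem{Tsybakov} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\bibitem{Yatchew} A.~Yatchew. An elementary estimator of the partial linear model.
\emph{Econom. Lett.} 57 (1997), 135--143.

\end{thebibliography}

\end{document}
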